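# Optimal Localization of a Spectral Change Point Between Independent Linear Regimes: A Phase Transition Set by Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral change of size $\xi$ is usually said to be located optimally when the error is of order $\xi^{-2}$. We determine when this is true for linear processes with short or long memory. The two regimes are stationary and independent, and their laws are known. They share a smooth sub-Weibull innovation density, and their spectral densities differ by a smooth factor. Under a regularity condition on the tail of the Wold autoregression, the answer depends on one index $\kappa$. The condition holds for ARFIMA models with $|d|<1/2$, where

$$\kappa=\frac{\mathcal I\,d\tan\pi d}{\pi}-\frac{d^2}{2}-\frac{1}{2\pi^2}\operatorname{arsinh}^2\!\big(\sqrt{\mathcal I-1}\,\sin\pi d\big)$$

and $\mathcal I$ is the Fisher information of the standardized innovations. Let $T$ be the sample size and let $R=\min(T,\xi^{-2})\to\infty$. The minimax error at confidence $1-\alpha$ is of order $R$ if $\kappa<1$, and is $R^{\cos^2(\pi\alpha/2)+o(1)}$ if $\kappa=1$. If $\kappa>1$ it is bounded, even when $\xi=0$. For $\kappa\le1$ the smallest confidence sets have $R^{1-\kappa+o(1)}$ points, and we find the second-order term. In particular, the two spectral densities do not determine the optimal rate.

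## 1 Introduction

Change point analysis asks when the mechanism behind a time series was replaced by another. In electroencephalography, hydrology and economics the change often lies in the serial dependence, which the spectral density summarizes. A standard model treats the sample as a concatenation of independent stationary segments (Davis et al., 2006). We study the offline problem with one change, and ask how accurately any method can locate it.

The usual benchmark for a jump of size $\xi$ is $\xi^{-2}$. Bai (1997) obtains it in regression. For independent data, efficiency and minimax results are given by Ritov (1990) and Verzelen et al. (2023). Chan et al. (2021) prove asymptotic minimaxity of a Bayes-type estimator under strong mixing. Under long memory, Lavielle and Ludeña (2000) and Ben Hariz et al. (2007) locate fixed changes with bounded error, and Yamaguchi (2011) treats a change in the memory parameter.

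For inference, Hore and Ramdas (2026) construct confidence sets when the segments are exchangeable. Our starting point is the work of Mosaferi, Safikhani and Bai (2025), who allow general autoregressions with sub-Weibull innovations. They truncate the Wold autoregression of each regime and state a rate $\xi^{-2}$, with a Brownian limit law, under geometric mixing. They call this rate optimal without giving a lower bound, and they regard a difference between the spectra as necessary.

In this article we show that the discarded tail of the autoregression carries information about the change point. Just after a break, that tail comes from a past unrelated to the observed one. Under long memory, this mismatch supplies about $\kappa\log r$ units of log-likelihood from the $r$ nearest observations. Separating $r$ candidate dates requires $\log r$ units, so a transition occurs at $\kappa=1$.

Theorem 4.1 gives matching upper and lower bounds below, at and above the transition. It concerns independent regimes with known laws, under Conditions A–C below. It has three consequences.

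- The rate $R=T\wedge\xi^{-2}$ is optimal exactly when $\kappa<1$. This includes ARMA models.
- For ARFIMA models with any $d\ne0$, the best confidence sets have polynomially fewer than $R$ points.
- For every $d\ne0$, some smooth innovation law makes the error bounded, however small the jump is.

The proofs rest on three developments.

1. We expand the likelihood ratio of a break in a non-Gaussian linear process, with an almost surely bounded remainder (Theorem 3.1). This shows that the exact nonlinear filter for the unobserved past is nearly linear in the scores. Score-based filters go back to Masreliez (1975), and we control the error with the kernel of Stein (1986).
2. We compare the posterior mass at each distance from the change with a random walk in logarithmic time. The argument is modelled on the size-biasing method of Lyons et al. (1995).
3. We evaluate $\kappa$ through a Wiener–Hopf determinant (Proposition 3.1).

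The order of the truncation error under long memory is known (Godet, 2007), as is the divergence of the Gaussian past–future information (see Feutrill and Roughan, 2021). The quantity needed here is the reversed divergence, which Palomar and Verdú (2008) call lautum information.

Section 2 sets up the model, Section 3 studies the likelihood ratio, and Section 4 gives the procedures and the main theorem. Section 5 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* We write $X_{a:b}=(X_a,\dots,X_b)$ and $\mathsf L$ for the lag operator. The Euclidean, $L^p$, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|_p$, $\|\cdot\|$ and $\|\cdot\|_{HS}$. Kullback–Leibler divergence is $\mathrm{KL}$. Standard Brownian motion is $\mathbb B$, and $z_q$ is the standard normal $q$-quantile. Positive constants $c,C$ may vary, and do not depend on the sample size, the change point or the jump.

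## 2 Preliminaries and Model Formulation

### 2.1 Preliminaries

Fix $\psi(z)=\sum_{j\ge0}\psi_jz^j$ with real square-summable coefficients and $\psi_0=1$. Write $1/\psi(z)=\sum_j a_jz^j$. If $X_t=\psi(\mathsf L)\epsilon_t$ is observed from time 1, the truncated autoregression is

$$Y_t:=\sum_{j<t}a_jX_{t-j}=\epsilon_t+\sum_{i\ge1}W_{ti}\epsilon_{1-i},\qquad W_{ti}=\sum_{j<t}a_j\psi_{t-1+i-j}.\tag{1}$$

We call $\sum_iW_{ti}\epsilon_{1-i}$ the *Wold tail*. For unit-variance noise its covariance matrix is $Z=WW^\top$. The leading $r\times r$ block of $Z$ is $Z_r$. The map $X_{1:r}\mapsto Y_{1:r}$ has Jacobian one.

### 2.2 Time series model with a change point

Let $(\epsilon_t)$ and $(\epsilon'_t)$ be independent i.i.d. sequences with a common density $\varphi$. For $t\in\mathbb Z$, define

$$X_t=\psi(\mathsf L)\epsilon_t\quad(t\le\tau),\qquad X_t=\psi(\mathsf L)\theta(\mathsf L)\epsilon'_t\quad(t>\tau),\tag{2}$$

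where $\theta(z)=\exp(\sum_{j\ge1}c_jz^j)$ has real coefficients that may depend on $T$. We observe $X_{1:T}$, and $\tau\in J=[T/3,2T/3]\cap\mathbb Z$.

The spectral densities satisfy $f_2/f_1=|\theta|^2$. The jump size and the classical scale are

$$\xi^2=\sum_jc_j^2=\frac1{4\pi}\int_{-\pi}^{\pi}\log^2\frac{f_2}{f_1},\qquad R=T\wedge\xi^{-2}.$$

The law of (2) is $P_\tau$, and $P^0_\tau$ is the case $\theta=1$. Under $P^0_\tau$ the process is replaced at time $\tau$ by an independent copy. The densities of stationary blocks in the two regimes are $p_1$ and $p_2$.

A different model lets the second recursion start from the observed values of the first. Our results do not concern that model.

### 2.3 Definition of optimal accuracy

**Definition 2.1.** Let $0<\alpha<1$. Procedures may be randomized and may use $\psi,\theta,\varphi$.

- $w_T(\alpha)$ is the least integer $w$ for which some estimator has $P_\tau(|\hat\tau-\tau|\le w)\ge1-\alpha$ for all $\tau\in J$.
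- $N_T(\alpha)$ is the least $N$ for which some random set $\mathcal C$, with at most $N$ points, has $P_\tau(\tau\in\mathcal C)\ge1-\alpha$ for all $\tau\in J$.

## 3 The Likelihood Ratio of a Break

We use two conditions on the stationary regime. Put

$$\omega_\beta(t,i)=(ti)^{-1/2}\min(t/i,\,i/t)^\beta.$$

**Condition A** (On the innovations). The density $\varphi=e^{-V}$ has mean zero and variance one. The function $V$ is $C^3$, with $V''$ and $V'''$ bounded. For some $c,\gamma>0$, we have $xV'(x)\ge c|x|^\gamma$ when $|x|$ is large.

The Fisher information is $\mathcal I=EV'(\epsilon)^2=EV''(\epsilon)$. It is at least 1, with equality only for Gaussian innovations.

**Condition B** (On the Wold tail).

(a) $|W_{ti}|\le C\omega_\beta(t,i)$ for some $\beta\in(0,1/2)$.

(b) There are constants $\kappa,v$ such that

$$\mathcal I\operatorname{tr}Z_r-\tfrac12\log\det(I+\mathcal IZ_r)=\kappa\log r+O(1),\qquad \frac{\operatorname{tr}(\mathcal IZ_r+2\mathcal I^2Z_r^2)}{\log r}\to v.$$

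**Remark 1.** Condition A covers Gaussian, logistic and finite Gaussian mixture densities. It implies the sub-Weibull bound $\|\epsilon\|_p\le Cp^{1/\gamma}$. By Burkholder's inequality, every linear form $F$ in the innovations therefore satisfies

$$\|F\|_p\le Cp^C\|F\|_2,\qquad p\ge2.\tag{3}$$

The same holds if some innovations are replaced by their scores $V'(\epsilon)$. Condition B(a) gives $Z_{tt}\le C/t$. Hence, by (1), each innovation is a function of the present and past of its process.

### 3.1 Expansion of the likelihood ratio

For $1\le m\le\infty$, define

$$\ell_k(m,r)=\log\frac{p_1(X_{k+1:k+r})}{p_1(X_{k+1:k+r}\mid X_{k-m+1:k})}.$$

This compares a break at $k$ with no break. The walk that governs localization, and its centred version, are

$$S_j=j\log2-\ell_\tau(\infty,2^j),\qquad \bar S_j=S_j-(1-\kappa)j\log2.$$

Shift time so that $\tau=0$, and set

$$\zeta_t=\sum_iW_{ti}\epsilon_{1-i},\qquad \zeta'_t=\sum_iW_{ti}\epsilon'_{1-i},\qquad b_t=\zeta'_t-\zeta_t,\qquad s_t=V'(\epsilon'_t).$$

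Let $e_t$ be the residual of the linear least squares projection of $\zeta'_t$ on $(s_l+\mathcal I\zeta'_l)_{1\le l<t}$. Define

$$Q_r=\sum_{t\le r}\Big\{s_t(b_t-e_t)+\frac{\mathcal I}2(b_t^2-e_t^2)\Big\}.$$

**Theorem 3.1.** *Assume Conditions A and B. Under $P^0_\tau$ the following hold.*

*(a) The difference $\ell_\tau(\infty,r)-Q_r$ converges almost surely to a finite limit.*

*(b) A stationary block of length $r$ has differential entropy*

$$rEV(\epsilon)+\tfrac12\log\det(I+\mathcal IZ_r)+O(1).$$

*(c) For each $\varepsilon>0$, $\sup_{j\ge0}\{|\bar S_j-\bar S_i|-\varepsilon|j-i|\}=O_P(1)$ uniformly in $i\ge0$.*

*(d) As $n\to\infty$, $\bar S_{\lfloor nx\rfloor}/\sqrt{n\log2}\Rightarrow\sqrt v\,\mathbb B(x)$ in $D[0,1]$.*

For Gaussian innovations, part (b) is the usual Toeplitz determinant formula. In general, Fisher information multiplies the covariance of the Wold tail.

### 3.2 The index of fractional models

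**Proposition 3.1.** *Let $\psi(z)=(1-z)^{-d}\psi_*(z)$, where $|d|<1/2$ and $\psi_*$ is analytic and nonzero on the closed unit disc. Then Condition B holds, with*

$$\kappa=\frac{\mathcal I\,d\tan\pi d}{\pi}-\frac{d^2}{2}-\frac{\operatorname{arsinh}^2(\sqrt{\mathcal I-1}\,\sin\pi d)}{2\pi^2},\tag{4}$$

$$v=\frac{\mathcal I\,d\tan\pi d}{\pi}+\frac{\mathcal I^2\tan^2\pi d}{\pi^2}\,(1-2\pi d\cot2\pi d).$$

*Both are zero at $d=0$. The index $\kappa$ increases strictly in $|d|$, and equals 1 at a unique value $|d|=d_*(\mathcal I)$. The function $d_*$ is strictly decreasing and tends to zero as $\mathcal I\to\infty$.*

## 4 Construction of Optimal Estimators and Confidence Sets

**Condition C** (On the change). $\sum_jj|c_j|\le M$ for a fixed $M$.

**Remark 2.** The jump may be fixed, shrinking or zero. The memory parameter and the innovation law do not change. When $f_1$ is bounded above and below, $\xi$ is comparable to the Euclidean distance between the two sequences of autoregressive coefficients.

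The construction starts from an estimator that uses only the jump.

**Lemma 4.1.** *Assume Conditions A–C. For every $\delta>0$ there are a constant $K$ and an estimator $\check\tau$ such that $P_\tau(|\check\tau-\tau|>KR)\le\delta$ for all $T$, $\theta$ and $\tau\in J$.*

Let $n=\lfloor\log_2(R/3)\rfloor$. For $k\in J$ and $0\le j\le n$, the observable version of the walk is

$$S_j(k)=j\log2-\ell_k(2^j,2^j).$$

**Algorithm 1** (with constants $K$ and $y$).

*Step 1.* Compute $\check\tau$ and $J_K=\{k\in J:|k-\check\tau|\le KR\}$.

*Step 2 (point estimate).*

- If $\kappa<1$ or $R<7$, return $\check\tau$.
- Otherwise, if $\kappa>1$, minimize $\Gamma(k)=\max_{j\le n}\{S_j(k)+\lambda j\}$ over $J_K$, where $\lambda=\frac12(\kappa-1)\log2$.
- Otherwise, divide $\mathbb Z$ into cells of length $\lfloor R/7\rfloor$, with a uniform random offset. Keep the fully observed cells that lie within $(K+1)R$ of $\check\tau$. Draw a split of this subsample with probability proportional to its likelihood under $\theta=1$.

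*Step 3 (confidence set, for $\kappa\le1$).* Return $\{k\in J_K:\max_{j\le n}S_j(k)\le y\}$ if it has at most $n^2e^y$ points. Otherwise return the empty set.

### 4.1 Theoretical results

**Theorem 4.1.** *Assume model (2) and Conditions A–C, and fix $\alpha\in(0,1)$.*

*(i) If $\kappa>1$, then $w_T(\alpha)$ and $N_T(\alpha)$ are bounded uniformly in $T$ and $\theta$, including $\theta=1$.*

*(ii) If $\kappa=1$ and $R\to\infty$, then*

$$w_T(\alpha)=R^{\cos^2(\pi\alpha/2)+o(1)},\qquad \log N_T(\alpha)=(z_{1-\alpha/2}+o(1))\sqrt{v\log R}.$$

*(iii) If $\kappa<1$ and $R\to\infty$, then*

$$w_T(\alpha)\asymp R,\qquad \log N_T(\alpha)=(1-\kappa)\log R+(z_{1-\alpha}\sqrt v+o(1))\sqrt{\log R}.$$

The exponent in (ii) is the $(1-\alpha)$-quantile of the arcsine law. It arises because the posterior concentrates at the scale where the driftless walk $S_j$ is largest. For $0<\kappa<1$, part (iii) says that the smallest confidence sets are polynomially smaller than the shortest confidence intervals.

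Combining Theorem 4.1 with Proposition 3.1 gives the following.

**Corollary 4.1.** *Take $\psi$ as in Proposition 3.1, assume Conditions A and C, and let $R\to\infty$. Then $w_T(\alpha)\asymp R$ if and only if $|d|<d_*(\mathcal I)$, and $w_T(\alpha)$ is bounded if and only if $|d|>d_*(\mathcal I)$.*

Solving $\kappa=1$ numerically gives these values.

| $\mathcal I$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $d_*(\mathcal I)$ | 0.458 | 0.425 | 0.288 | 0.107 |

For example, take $d=0.3$ and any sequence of shrinking jumps. With Gaussian innovations the optimal error is of order $R$. With $\mathcal I=10$ it is bounded, although the two samples have identical covariance matrices.

## 5 Discussion and Future Work

For the linear models studied here, optimal localization depends on the Wold tail and the innovation law as well as on the jump. For ARMA models $\kappa=0$, and the classical rate is confirmed.

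Our lower bounds remain valid when the laws are unknown. Our upper bounds use the true laws and their exact block likelihoods, so we have established neither adaptation nor computational efficiency. The form of $Q_r$ suggests a practical scan based on estimated scores. Other open cases are a change in $d$, innovations with infinite Fisher information, and the full limit law of the error when $0<\kappa<1$.

## References

Akhiezer, N. I. (1964). The continual analogue of some theorems on Toeplitz matrices. *Ukrain. Mat. Zh.* 16, 445–462.

Bai, J. (1997). Estimation of a change point in multiple regression models. *Rev. Econ. Stat.* 79, 551–563.

Ben Hariz, S., Wylie, J. J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* 35, 1802–1826.

Chan, N. H., Ng, W. L., Yau, C. Y. and Yu, H. (2021). Optimal change-point estimation in time series. *Ann. Statist.* 49, 2336–2355.

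Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. *J. Amer. Statist. Assoc.* 101, 223–239.

de Jong, R. M. and Davidson, J. (2000). The functional central limit theorem and weak convergence to stochastic integrals I. *Econometric Theory* 16, 621–642.

Feutrill, A. and Roughan, M. (2021). Differential entropy rate characterisations of long range dependent processes. arXiv:2102.05306.

Godet, F. (2007). Linear prediction of long-range dependent time series. arXiv:math/0702485.

Hore, R. and Ramdas, A. (2026). Conformal changepoint localization. arXiv:2602.06267.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 501–509.

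Lavielle, M. and Ludeña, C. (2000). The multiple change-points problem for the spectral distribution. *Bernoulli* 6, 845–869.

Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23, 1125–1138.

Masreliez, C. J. (1975). Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automat. Control* 20, 107–110.

Mosaferi, S., Safikhani, A. and Bai, P. (2025). Optimal change point detection and inference in the spectral density of general time series models. arXiv:2503.23211.

Palomar, D. P. and Verdú, S. (2008). Lautum information. *IEEE Trans. Inform. Theory* 54, 964–975.

Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.* 18, 1829–1839.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.

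Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.

Yamaguchi, K. (2011). Estimating a change point in the long memory parameter. *J. Time Series Anal.* 32, 304–314.

# Supplementary Material

Sections A and B prove the results of Sections 3 and 4. Section C contains the auxiliary lemmas. The proof of Theorem 3.1 uses only Lemmas C.1 and C.2.

## A Proofs of Theoretical Results in Section 3

### Proof of Theorem 3.1

Take $\tau=0$. Put $u_i=\epsilon'_{1-i}$ and $\mathcal Y_t=\sigma(Y_1,\dots,Y_{t-1})$, where $Y_t=\epsilon'_t+\zeta'_t$. By (1) and Remark 1,

$$\ell_\tau(\infty,r)=\log p_1(X_{1:r})+\sum_{t\le r}V(Y_t-\zeta_t).\tag{A.1}$$

The projection coefficients defining $e_t$ are $g_t=(I+\mathcal IZ_{t-1})^{-1}(Z_{lt})_{l<t}$. Set $h_{ti}=W_{ti}-\mathcal I\sum_{l<t}g_{tl}W_{li}$. Then

$$e_t=\sum_ih_{ti}u_i-\sum_{l<t}g_{tl}s_l,\qquad \sum_iW_{li}h_{ti}=g_{tl}\quad(l<t).\tag{A.2}$$

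By Lemma C.1, both $g$ and $h$ are bounded by $C\omega_\eta$ for some $\eta\in(0,\beta/4)$.

*Step 1: the exact filter is nearly linear.* Let $m_t=E(\zeta'_t\mid\mathcal Y_t)$ and $\bar e_t=\zeta'_t-m_t$. We show that

$$\|\bar e_t-e_t\|_2\le Ct^{-1/2-\eta}.\tag{A.3}$$

The Stein kernel $\chi(x)=\varphi(x)^{-1}\int_x^\infty y\varphi(y)\,dy$ has mean one. Since $xV'(x)\ge3$ for large $|x|$, we have $0\le\chi(x)\le C(1+x^2)$.

Let $F$ be a smooth compactly supported function of $Y_{1:t-1}$. Integrating by parts in $u_i$, and then in each $\epsilon'_l$, gives

$$E[u_iF]=\sum_{l<t}W_{li}E[\chi(u_i)\partial_lF]=\sum_{l<t}W_{li}E[\chi(u_i)s_lF].$$

Together with (A.2), this yields

$$E(e_t\mid\mathcal Y_t)=E\Big(\sum_{i}\sum_{l<t}h_{ti}W_{li}\{\chi(u_i)-1\}s_l\,\Big|\,\mathcal Y_t\Big).$$

The summands are orthogonal. Hence the squared $L^2$ norm is at most $C\sum_ih_{ti}^2/i\le Ct^{-1-2\eta}$.

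Next write $e_t=\zeta'_t-\sum_lg_{tl}V'(Y_l)+\rho_t$. By Taylor's formula,

$$\rho_t=\sum_{l<t}g_{tl}\big[\{V''(\epsilon'_l)-\mathcal I\}\zeta'_l+O(\zeta_l'^2)\big].$$

The first terms are orthogonal, so

$$\|\rho_t\|_2\le C\Big(\sum_lg_{tl}^2/l\Big)^{1/2}+C\sum_l|g_{tl}|/l\le Ct^{-1/2-\eta}.$$

Since $\sum_lg_{tl}V'(Y_l)$ is $\mathcal Y_t$-measurable,

$$e_t-\bar e_t=E(e_t\mid\mathcal Y_t)+\rho_t-E(\rho_t\mid\mathcal Y_t).$$

This proves (A.3).

*Step 2: the predictive density.* Define

$$\Lambda_r=\log p_1(X_{1:r})+\sum_{t\le r}V(Y_t-m_t).$$

This is a log-likelihood ratio. It is therefore a submartingale with $Ee^{-\Lambda_r}=1$.

Given $\mathcal Y_t$, the variable $Y_t-m_t$ is the sum of $\epsilon'_t$ and the independent centred variable $\bar e_t$. Lemma C.2 gives

$$E\Lambda_r\le C\sum_tE\bar e_t^4\le C\sum_tt^{-2}.$$

Thus $\Lambda_r$ is bounded in $L^1$ and converges almost surely.

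*Step 3: expansion.* By (A.1),

$$\ell_\tau(\infty,r)=\Lambda_r+\sum_{t\le r}\{V(\epsilon'_t+b_t)-V(\epsilon'_t+\bar e_t)\}.$$

Let $x_t$ be $b_t$ or $\bar e_t$. It is predictable for the filtration $\sigma(\epsilon_{-\infty:0},\epsilon'_{-\infty:t})$, and $\|x_t\|_4\le Ct^{-1/2}$. We have

$$V(\epsilon'_t+x_t)-V(\epsilon'_t)=s_tx_t+\tfrac{\mathcal I}2x_t^2+\tfrac12\{V''(\epsilon'_t)-\mathcal I\}x_t^2+O(|x_t|^3).\tag{A.4}$$

The third terms sum to an $L^2$-bounded martingale, and the remainders are summable in $L^1$. By (A.3), $\sum s_t(\bar e_t-e_t)$ is also an $L^2$-bounded martingale, and $\sum E|\bar e_t^2-e_t^2|<\infty$. This proves (a).

The variables $G_t=(s_t+\mathcal I\zeta'_t)/\sqrt{\mathcal I}$ have covariance $I+\mathcal IZ$. Their linear innovations are $(s_t+\mathcal Ie_t)/\sqrt{\mathcal I}$, with variances $1+\sigma_t$, where $\sigma_t=\mathcal IEe_t^2\le C/t$. Therefore

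$$\log\det(I+\mathcal IZ_r)=\sum_{t\le r}\log(1+\sigma_t)=\sum_{t\le r}\sigma_t+O(1).$$

The entropy equals $\sum_{t\le r}EV(\epsilon'_t+\bar e_t)-E\Lambda_r$, so (A.3) and (A.4) give (b). We also obtain $EQ_r=\kappa\log r+O(1)$, and hence

$$\bar S_j=-(Q_{2^j}-EQ_{2^j})+O(1)\quad\text{almost surely}.\tag{A.5}$$

*Step 4: variance.* The variable $Q_r$ is a quadratic form in the independent centred variables $\epsilon_{1-i},u_i,s_i$, $i\ge1$. By the kernel bounds, its diagonal coefficients with index $i$ are $O(1/i)$. Replacing these variables by Gaussians with the same variances therefore changes $\operatorname{Var}Q_r$ by $O(1)$.

In the Gaussian case, the innovation representation gives

$$Q_r=\tfrac12|G-\sqrt{\mathcal I}\zeta|^2-\tfrac12G^\top(I+\mathcal IZ_r)^{-1}G-\tfrac12\sum_{t\le r}\sigma_t\iota_t^2.$$

Here the vectors have length $r$, and the $\iota_t$ are independent standard normals. The last sum has bounded variance. On diagonalizing $\mathcal IZ_r$, each eigenvalue $y$ contributes to the first two terms the variance

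$$\tfrac12\{(1+2y)^2+1-2(1+y)\}=y+2y^2.$$

Thus $\operatorname{Var}Q_r/\log r\to v$.

*Step 5: dependence across scales.* Let $\Delta_j=Q_{2^j}-Q_{2^{j-1}}$. Burkholder's inequality and (3) show that

$$\sup_j\|\Delta_j\|_p<\infty\quad\text{for every }p.\tag{A.6}$$

Group the independent variables by their index $i\in(2^{j-1},2^j]$. For $t$ in group $j$, delete from $b_t$ and $e_t$ all variables outside groups $j-h,\dots,j+h$. This changes them by at most $Ct^{-1/2}2^{-\eta h}$ in $L^4$. It changes $\Delta_j$ by at most $C2^{-\eta h}$ in $L^2$, by orthogonality for the terms with factor $s_t$ and the triangle inequality for the squares. Hence $\operatorname{Cov}(\Delta_i,\Delta_j)$ decays geometrically in $|i-j|$.

For (c), apply Chebyshev's inequality to the centred sums at distances $|j-i|=l^2$, and to the sums of absolute values between consecutive squares. Both have second moment $O((l+1)^2)$. The claim follows from (A.5), because $\sum_l(l+1)^2/(\varepsilon l^2+x)^2\to0$ as $x\to\infty$.

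For (d), we use the functional central limit theorem of de Jong and Davidson (2000). It gives convergence of normalized partial sums to Brownian motion under three assumptions:

- the summands are centred and bounded in $L^4$;
- they admit geometrically accurate $L^2$ approximations by neighbouring terms of an independent sequence;
- the variance of the sum is asymptotic to a positive multiple of its length.

We have verified these when $v>0$. If $v=0$, Condition B(b) gives $\kappa=0$ and then $\operatorname{tr}Z<\infty$. In that case $Q_r$ converges almost surely, and (d) is immediate. ∎

### Proof of Proposition 3.1

*The tail matrix.* First let $\psi_*=1$, and put $\bar a_p=\sum_{j\le p}a_j$. We have $pa_p=-d\bar a_{p-1}$ and $(i+1)\psi_{i+1}=(i+d)\psi_i$. Induction on $t$, with $t+i$ fixed, gives

$$W_{ti}=\frac{\bar a_{t-1}\,i\psi_i}{t-1+i}.$$

By Stirling's formula, this is $W^\circ(t,i)\{1+O(1/t+1/i)\}$, where

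$$W^\circ(x,y)=\frac{\sin\pi d}{\pi}\,\frac{(y/x)^d}{x+y}.$$

A general $\psi_*$ has its own tail matrix, with $|W^*_{ti}|\le Ce^{-c(t+i)}$. Applying the truncated filters $1/\psi_*$ and $(1-z)^d$ in succession adds to $W_{ti}$ the term

$$\sum_{t'\le t,\ i'\le i}a^{(d)}_{t-t'}W^*_{t'i'}\psi^{(d)}_{i-i'}=O(t^{-1-d}i^{d-1}),$$

where the superscript denotes the purely fractional coefficients. For $0<\beta<1/2-|d|$ and $x,y\ge1$, it follows that

$$W_{\lfloor x\rfloor\lfloor y\rfloor}=W^\circ(x,y)+O((xy)^{-1/2-\beta}),\qquad |W^\circ|\le\omega_\beta.$$

This proves B(a). Integrating products, we get, with $\beta'=\beta/2$,

$$Z_{\lfloor x\rfloor\lfloor y\rfloor}=Z^\circ(x,y)+O((xy)^{-1/2-\beta'}),\tag{A.7}$$

where

$$Z^\circ(x,y)=\int_0^\infty W^\circ(x,u)W^\circ(y,u)\,du=\frac{\tan\pi d}{\pi}\,\frac{\sinh(d\log(y/x))}{y-x}.$$

*Passing to the continuous kernel.* Regard both kernels in (A.7) as positive operators on $L^2[1,r+1]$, and let $\mathcal E$ be their difference. Their traces differ by $O(1)$.

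The same is true of $\operatorname{tr}F(\cdot)$ for $F(y)=y^2$ and $F(y)=\log(1+\mathcal Iy)-\mathcal Iy$. To see this, let $A$ lie on the segment between the two operators, and let $D$ be multiplication by $x^{-\beta'/2}$. Since $F'(y)/y$ is bounded, the derivative along the segment satisfies

$$|\operatorname{tr}\{F'(A)\mathcal E\}|\le C\|AD\|_{HS}\|D^{-1}\mathcal E\|_{HS}\le C.$$

*Evaluation.* The substitution $x=e^u$ turns $Z^\circ$ into convolution on $[0,\log(r+1)]$. The kernel and its Fourier transform are

$$q(u)=\frac{\tan\pi d}{2\pi}\,\frac{\sinh du}{\sinh(u/2)},\qquad \hat q(x)=\frac{2\sin^2\pi d}{\cosh2\pi x+\cos2\pi d}.$$

Hence $\operatorname{tr}Z_r=q(0)\log r+O(1)$ and $\operatorname{tr}Z_r^2=(\int q^2)\log r+O(1)$, where

$$q(0)=\frac{d\tan\pi d}\pi,\qquad \int q^2=\frac{\tan^2\pi d}{2\pi^2}(1-2\pi d\cot2\pi d).$$

We now use the formula of Kac (1954) and Akhiezer (1964). For an even, smooth, exponentially decaying kernel $q$ with $\hat q\ge0$, the truncated convolution $q_L$ on $[0,L]$ satisfies

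$$\log\det(I+\mathcal Iq_L)=\frac L{2\pi}\int\log(1+\mathcal I\hat q)+O(1).$$

Differentiation in $a$ shows that, for $|a|,|b|<\pi$,

$$\frac1{2\pi}\int\log\frac{\cosh2\pi x+\cos a}{\cosh2\pi x+\cos b}\,dx=\frac{b^2-a^2}{4\pi^2}.$$

This extends analytically to imaginary $a$. Taking $b=2\pi d$ and $a=2\mathrm i\operatorname{arsinh}(\sqrt{\mathcal I-1}\sin\pi d)$ gives (4).

Finally,

$$\kappa=\frac1{2\pi}\int\Big\{\mathcal I\hat q-\tfrac12\log(1+\mathcal I\hat q)\Big\}\ge\tfrac12\mathcal Iq(0).$$

For $d\ne0$ the integrand increases strictly in $|d|$ and in $\mathcal I$. The lower bound diverges as $|d|\to1/2$, and as $\mathcal I\to\infty$ with $d\neq0$. The claims about $d_*$ follow. ∎

## B Proofs of Theoretical Results in Section 4

We first record some consequences of Condition C. Let $(x_j)_{j\ge1}$ be the coefficients of $\theta$, the coefficients of $1/\theta$, or the autocovariances $\gamma_j$ of $\theta(\mathsf L)\epsilon$. Then

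$$\sum_jj|x_j|\le C,\qquad \sum_jx_j^2\le C\xi^2,\qquad \sum_j|x_j|\le C\xi^{2/3}.\tag{B.1}$$

The first bound holds because the norm $\sum(1+|j|)|x_j|$ is submultiplicative under convolution. The second follows from Parseval's identity. The third follows by splitting the sum at $\xi^{-2/3}$. Also $\sum_{j\ge1}\gamma_j^2\ge c\xi^2$, since $|\theta|^2$ and $\log|\theta|^2$ have comparable variances on the unit circle.

### Proof of Lemma 4.1

Every estimator in $[0,T]$ has error at most $T$, so we may assume $\xi>0$. Consider a block of length $r\ge\xi^{-2}$ within one regime, and start the filter (1) at its beginning. Then $Y=u+\zeta$, where $u$ is $\epsilon$ or $\theta(\mathsf L)\epsilon'$, and $\|\zeta_t\|_2\le Ct^{-1/2}$.

Define $A$ by $Y^\top AY=\sum_{t\le r}\sum_{1\le j<t}\gamma_jY_tY_{t-j}$. The variable $u^\top Au$ has mean zero in the first regime and mean at least $c\xi^2r-C$ in the second. Its standard deviation is at most $C\|A\|_{HS}\le C\xi\sqrt r$. By (B.1),

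$$E|\zeta^\top(A+A^\top)u|\le C\xi\sum_{t\le r}t^{-1/2},\qquad E|\zeta^\top A\zeta|\le C\xi^{2/3}\log2r.$$

Both are at most $C\xi\sqrt r$. Thresholding $Y^\top AY$ therefore identifies the regime with error probability at most $\delta/4$, if $r=\lceil K_0\xi^{-2}\rceil$ and $K_0$ is large. If this $r$ exceeds $T$, there is nothing to prove.

Otherwise, label consecutive blocks of length $r$ by this test. Let $\check\tau$ be a block boundary that disagrees with the fewest labels. If $|\check\tau-\tau|>r$, then on one side of the block containing $\tau$, at least half of the first $l$ blocks are mislabelled, for some $l$. The labels on each side are stationary. The maximal ergodic inequality bounds the probability by $\delta/2$ on each side. Finally, $r\wedge T\le KR$ for a constant $K$. ∎

### Proof of Theorem 4.1

By Lemma C.4, the bound in Theorem 3.1(c), restricted to $i,j\le n$, holds under $P_\tau$. So does the limit (d) when $R\to\infty$. In particular, for $\kappa<1$,

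$$S_j\le S_n-c(n-j)+O_P(1)\quad\text{simultaneously for }j\le n.\tag{B.2}$$

Write $S^*=\max_{j\le n}S_j$. It follows that

$$\frac{S^*-(1-\kappa)\log R}{\sqrt{\log R}}\Rightarrow
\begin{cases}\sqrt v\,\mathbb B(1),&\kappa<1,\\ \sqrt v\,|\mathbb B(1)|,&\kappa=1.\end{cases}\tag{B.3}$$

**Lower bounds.** Let $\tau$ be uniform on $J$. Also reveal $X_{-\infty:0}$, which can only help. Let $\Pi$ be the posterior of $\tau$.

For any estimator, any set $\mathcal C$ with at most $N$ points, and any $\delta>0$,

$$P(|\hat\tau-\tau|\le w)\le P(\Pi[\tau,\tau+2w]\ge\delta)+\delta,\tag{B.4}$$

$$P(\tau\in\mathcal C)\le P(\Pi(\tau)\ge\delta/N)+\delta.\tag{B.5}$$

For (B.4), consider the points $k$ within $w$ of $\hat\tau$ for which $\Pi[k,k+2w]<\delta$. They all lie in the interval attached to the smallest of them, so their total mass is below $\delta$. For (B.5), the points of $\mathcal C$ with mass below $\delta/N$ have total mass at most $\delta$.

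For $2\le j\le n$, partition $J$ into intervals with between $2^{j-2}$ and $2^{j-1}$ points. Lemmas C.5(c) and C.4(b) give

$$-\log\Pi(\tau)\ge S_j-O_P(1).\tag{B.6}$$

This holds for each such $j$, with tail bounds that do not depend on $j$.

Next apply Lemma C.5(a) with $x=x_0(n-j+1)^2$, take a union bound, and use Lemma C.4(b). Simultaneously for $j\le n$,

$$\log\frac{\Pi[\tau+2^j,\tau+2^{j+1})}{\Pi(\tau)}\le S_j+4\log(n-j+1)+O_P(1).\tag{B.7}$$

*Case $\kappa<1$.* By (B.2), (B.6) and (B.7),

$$\Pi[\tau,\tau+2^{n-h})\le O_P(1)\,(e^{-S_n}+e^{-ch}),$$

and $S_n\to\infty$ in probability. Take $h$ large and fixed. Then (B.4) gives $w_T(\alpha)\ge cR$. Also $-\log\Pi(\tau)\ge S^*-O_P(1)$, so (B.3) and (B.5) give the lower bound on $N_T(\alpha)$.

*Case $\kappa=1$.* Apply (B.6) on a fixed finite grid of values of $j/n$, and then refine the grid. Since the limit of the walk is continuous,

$$-\log\Pi(\tau)\ge S^*-o_P(\sqrt n).$$

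This gives the lower bound on $N_T(\alpha)$ as before. With (B.7), it also gives, for $0<t<1$,

$$\log\Pi[\tau,\tau+2R^t]\le\max_{j\le tn}S_j-S^*+o_P(\sqrt n).$$

By (B.4) and Lévy's arcsine law,

$$\limsup P(|\hat\tau-\tau|\le R^t)\le P\Big(\max_{[0,t]}\mathbb B=\max_{[0,1]}\mathbb B\Big)=\frac2\pi\arcsin\sqrt t.\tag{B.8}$$

The right side is below $1-\alpha$ when $t<\cos^2(\pi\alpha/2)$.

**Upper bounds.** Fix $\tau\in J$ and $\delta>0$, and take $K$ from Lemma 4.1. Outside an event of probability $\delta$, the set $J_K$ contains $\tau$ and lies within $2KR$ of it. All bounds below are uniform in $\tau$.

If $|k-\tau|\ge2^j$, the window defining $S_j(k)$ lies within one regime. Under $P^0_\tau$ the variable $\exp\ell_k(2^j,2^j)$ then has mean one, so

$$P^0_\tau(S_j(k)\le y)\le2^{-j}e^y.\tag{B.9}$$

For each $k\ne\tau$ we use this with $j=\lfloor\log_2|k-\tau|\rfloor\wedge n$.

*Case $\kappa>1$.* Theorem 3.1(c) and Lemma C.3 give $\Gamma(\tau)\le O_P(1)$ under $P^0_\tau$, uniformly in $n$. For $l\le n$, summing (B.9) gives

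$$P^0_\tau\big(\Gamma(k)\le y\text{ for some }k\in J\text{ with }2^l\le|k-\tau|\le2KR\big)\le C_Ke^{y-\lambda l}.$$

Choose $y$ large, and then $l$ large. By Lemma C.4(a), the estimator has error below $2^l$ with $P_\tau$-probability at least $1-2\delta$. If $n<l$ or $R<7$, then $R$ is bounded and Lemma 4.1 suffices. Taking $\delta=\alpha/2$, and noting that $N_T\le2w_T+1$, proves (i).

*Confidence sets for $\kappa\le1$.* Let $y\ge0$. Count the points within $2KR$ of $\tau$ that satisfy $\max_{j\le n}S_j(k)\le y$. By (B.9), the count has $P^0_\tau$-expectation at most $C_K(n+1)e^y$. It is therefore at most $n^2e^y$ with probability tending to one. By Lemma C.3,

$$\max_{j\le n}S_j(\tau)\le S^*+o_P(\sqrt n).$$

Both statements transfer to $P_\tau$ by Lemma C.4(a). Choose $y$ from the quantiles in (B.3), with slack to absorb $\delta$, and then let $\delta\downarrow0$. Since $\log n=o(\sqrt{\log R})$, this gives both upper bounds on $N_T(\alpha)$.

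*Point estimates for $\kappa\le1$.* For $\kappa<1$, use Lemma 4.1.

Let $\kappa=1$. When $|\check\tau-\tau|\le KR$, the subsample consists of the cell of $\tau$ and between 1 and $C_K$ cells on each side. Fix one of these finitely many configurations, extending the series beyond the sample if necessary. The random offset makes $\tau$ uniform in its cell.

Let $p_k$ be the likelihood of this subsample under $\theta=1$. Under $P^0_\tau$, Lemma C.5(c) and the grid argument above give

$$\log\sum_{|k-\tau|\le R^t}\frac{p_k}{p_\tau}\ge\max_{j\le tn}S_j-o_P(\sqrt n).$$

Now use Lemma C.5(b) with $r=2^j$, $r'=2^{j\wedge(n-2)}$ and $x=n^2$. Together with Lemma C.3, it gives

$$\log\sum_{|k-\tau|>R^t}\frac{p_k}{p_\tau}\le\max_{tn\le j\le n}S_j+o_P(\sqrt n).$$

These bounds hold simultaneously over the configurations, and they transfer to $P_\tau$ by Lemma C.4(a). Thus the sampled split satisfies

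$$\liminf P_\tau(|\hat\tau-\tau|\le R^t)\ge\frac2\pi\arcsin\sqrt t-\delta.$$

Since $\delta$ is arbitrary, this matches (B.8). ∎

## C Auxiliary Lemmas and Their Proofs

**Lemma C.1.** *Under Condition B(a), there is $\eta\in(0,\beta/4)$ such that the coefficients in (A.2) satisfy $|g_{tl}|\le C\omega_\eta(t,l)$ and $|h_{ti}|\le C\omega_\eta(t,i)$.*

*Proof.* For $0\le\eta<\beta$, the triangle inequality for $|\log(t/i)|$ gives

$$\sum_l\omega_\beta(t,l)\omega_\eta(l,i)\le C\omega_\eta(t,i).\tag{C.1}$$

Hence $|Z_{tl}|\le C\omega_{\beta/2}(t,l)$.

We use the conjugation argument of Combes and Thomas (1973). Let $D=\operatorname{diag}(l^{-\eta})$ with $\eta<\beta/4$. The entries of $DZD^{-1}-Z$ are bounded by $C\eta\,\omega_{\beta/8}$. Schur's test with weights $l^{-1/2}$ bounds the norm of every leading block by $C\eta$. For small $\eta$, therefore,

$$\|D(I+\mathcal IZ_{t-1})^{-1}D^{-1}\|\le2.$$

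This gives $|Dg_t|\le2|DZ_{\cdot t}|\le Ct^{-1/2-\eta}$.

Now $g_{tl}=Z_{lt}-\mathcal I(Z_{t-1}g_t)_l$, and

$$|(Z_{t-1}g_t)_l|\le|D^{-1}Z_{\cdot l}|\,|Dg_t|\le Cl^{-1/2+\eta}t^{-1/2-\eta}.$$

This bounds $g$. The bound on $h$ follows from (C.1). ∎

**Lemma C.2.** *Under Condition A, if $x$ has mean zero and law $\mu$, then $\mathrm{KL}(\varphi*\mu\,\|\,\varphi)\le CEx^4$.*

*Proof.* For a fixed shift $a$,

$$\mathrm{KL}(\varphi(\cdot-a)\|\varphi)=EV(\epsilon+a)-EV(\epsilon)\le Ca^2.\tag{C.2}$$

For $|a|\le1$, boundedness of $V''$ gives $\varphi(y-a)^2\le C\varphi(y)\varphi(y-2a)$. Also $|\varphi''(y)|\le C(1+y^2)\varphi(y)$. Thus $\int\varphi''(y-a)^2/\varphi(y)\,dy\le C$.

Let $\mu_0$ be $\mu$ conditioned on $|x|\le1$. A Taylor expansion in $L^2(1/\varphi)$ bounds the chi-square divergence of $\varphi*\mu_0$ from $\varphi$ by $C\{|E_{\mu_0}x|+E_{\mu_0}x^4\}$. By convexity and (C.2),

$$\mathrm{KL}(\varphi*\mu\|\varphi)\le C\big\{|Ex\mathbf 1_{|x|\le1}|+Ex^4+Ex^2\mathbf 1_{|x|>1}\big\}.$$

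Since $Ex=0$, the first term equals $|Ex\mathbf 1_{|x|>1}|$. Each term is therefore at most $Ex^4$. ∎

**Lemma C.3.** *Under Conditions A and B, $S_j(\tau)\le S_j+O((1+j)^{1/3})$ almost surely under $P^0_\tau$.*

*Proof.* Take $\tau=0$. Put $m=2^j$, $h=\lfloor j^{1/4}\rfloor$ and $r=2^{j-h}$. All vectors below have length $r$.

Starting the filter (1) at time $1-m$ estimates $\epsilon_{1-i}$, for $i\le m$, with $L^2$ error at most $C(m+1-i)^{-1/2}$. So a linear function of $X_{1-m:0}$ approximates $\zeta_t$ with $L^2$ error at most

$$C\sum_{i\le m}|W_{ti}|(m+1-i)^{-1/2}+\Big(\sum_{i>m}W_{ti}^2\Big)^{1/2}\le Ct^{-1/2}(t/m)^\beta.$$

Let $\tilde\zeta$ be a conditionally independent copy of $\zeta$ given $X_{1-m:0}$, with $(\epsilon,\tilde\zeta)$ independent of $\epsilon'$. Put $x=\tilde\zeta-\zeta$. By (3), $\||x|\|_p\le Cp^C2^{-\beta h}$. Taking $p=j^2$ gives $P(|x|>1/j)\le e^{-j^2}$ for large $j$.

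Define $\mathcal L(z)=\prod_{t\le r}\varphi(Y_t-z_t)/p_1(X_{1:r})$. It has mean one for every fixed $z$, and

$$e^{-\ell_\tau(\infty,r)}=\mathcal L(\zeta),\qquad e^{-\ell_\tau(m,r)}=E\{\mathcal L(\tilde\zeta)\mid\epsilon,\epsilon'\}.$$

Since $V''$ is bounded,

$$\frac{\mathcal L(\tilde\zeta)}{\mathcal L(\zeta)}\le e^{C|x||b|}\prod_{t\le r}\frac{\varphi(\epsilon'_t-x_t)}{\varphi(\epsilon'_t)}.$$

The last product has mean one. Splitting according to whether $|x|\le1/j$ gives

$$e^{-\ell_\tau(m,r)}\le e^{-\ell_\tau(\infty,r)}e^{C|b|/j}A_j+B_j,$$

where $A_j,B_j\ge0$, $EA_j\le1$ and $EB_j\le e^{-j^2}$.

We have $E|b|^4\le Cj^2$. By Borel–Cantelli, eventually $A_j\le j^2$, $B_j\le j^2e^{-j^2}$ and $|b|\le j$. By (A.6), $\max_{i\le j}|\Delta_i|=O(j^{1/12})$ almost surely. Theorem 3.1(a) then gives

$$\ell_\tau(\infty,r)=o(j^2),\qquad |\ell_\tau(\infty,m)-\ell_\tau(\infty,r)|=O(j^{1/3}).$$

Consequently $\ell_\tau(m,r)\ge\ell_\tau(\infty,m)-O(j^{1/3})$.

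Finally, $\exp\{\ell_\tau(m,r)-\ell_\tau(m,m)\}$ is a conditional likelihood ratio with mean one. It is therefore eventually at most $j^2$. ∎

**Lemma C.4.** *Assume Conditions A–C.*

*(a) For fixed $K$, every event $A$ determined by $X_{-\infty:\tau+KR}$ and independent randomization satisfies $P_\tau(A)\le C_K/\log\{1/P^0_\tau(A)\}$. Hence $O_P$ and $o_P$ bounds for functions of these data transfer from $P^0_\tau$ to $P_\tau$.*

*(b) Under $P_\tau$, $\max_{r\le R}|\log(p_2/p_1)(X_{\tau+1:\tau+r})|=O_P(1)$.*

*(c) If $R\to\infty$, Theorem 3.1(d) holds under $P_\tau$ with $n=\lfloor\log_2(R/3)\rfloor$.*

*Proof.* Take $\tau=0$, and let $x=(\theta(\mathsf L)-1)\epsilon'$. Under $P_\tau$,

$$Y_t=\epsilon'_t+\zeta'_t+\nu_t,\qquad \nu_t=x_t+\sum_iW_{ti}x_{1-i}.$$

The variable $\nu_t$ depends only on $\epsilon'_{-\infty:t-1}$. By (B.1), $E\nu_t^2\le C(\xi^2+\xi^{4/3}/t)$.

Condition on $\epsilon'_{-\infty:0}$, which can only increase the divergence. The chain rule and (C.2) give, for the data up to time $r$,

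$$\mathrm{KL}(P_\tau\|P^0_\tau)\le C\sum_{t\le r}E\nu_t^2\le C\{\xi^2r+(\xi^2r)^{2/3}\}.\tag{C.3}$$

Part (a) follows from the inequality $P(A)\log\{1/P^0(A)\}\le\mathrm{KL}(P\|P^0)+\log2$. The process in (b) is a submartingale with $L^1$ norm at most $\mathrm{KL}+2$, so Doob's inequalities apply.

For (c), put $n'=n-\lceil\log_2n\rceil$. By (C.3) and Pinsker's inequality, the total variation distance up to time $2^{n'}$ tends to zero. By (a), $\max_{n'\le j\le n}|\bar S_j-\bar S_{n'}|=o_P(\sqrt n)$ under both laws. ∎

For the last lemma, the data are a finite stretch $X_{1:T}$, with or without the revealed past $X_{-\infty:0}$. Let $p_k$ be their likelihood for a change at $k\in\{1,\dots,T-1\}$, conditional on the past if it is revealed. Put

$$U_r=\frac{p_1(X_{\tau+1:\tau+r}\mid\text{data up to }\tau)}{p_2(X_{\tau+1:\tau+r})},\qquad U_r^\infty=e^{-\ell_\tau(\infty,r)}\,\frac{p_1}{p_2}(X_{\tau+1:\tau+r}).$$

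Thus $U_r^\infty$ is $U_r$ with the past revealed. It is defined for all $r$ by continuing the series.

**Lemma C.5.** *Assume Conditions A–C, and let $x\ge1$.*

*(a) With $P_\tau$-probability at least $1-2/x$,*

$$\sum_{r\le k-\tau<2r}p_k/p_\tau\le x^2rU_r.$$

*(b) Suppose $\theta=1$, the past is not revealed, and $r'\le r\wedge\tau\wedge(T-\tau)$. With probability at least $1-4/x$,*

$$\sum_{r\le|k-\tau|<2r}p_k/p_\tau\le2x^2re^{-\ell_\tau(r',r')}.$$

*(c) Let $\tau$ be uniform on an interval $J_0$ with $r\le|J_0|\le2r$ and $\max J_0+r\le T$. With probability at least $1-C/x$,*

$$\sum_{k\in J_0}p_k/p_\tau\ge e^{-x}rU^\infty_{4r}.$$

*Proof.* (a) For $k>\tau$ there is the exact factorization

$$\frac{p_k}{p_\tau}=U_{k-\tau}\cdot\frac{p_2(X_{\tau+1:k})\,p_2(X_{k+1:T})}{p_2(X_{\tau+1:T})}.$$

The first factor is the likelihood ratio of the stationary first regime to $P_\tau$, on the data up to $k$. It is a positive martingale, so $P_\tau(\sup_{l\ge r}U_l>xU_r)\le1/x$. The second factor has mean one. Its sum over $r$ values of $k$ therefore exceeds $xr$ with probability at most $1/x$.

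(b) For $k>\tau$, start the same martingale from the smaller $\sigma$-field generated by $X_{\tau-r'+1:\tau+r'}$. Its value there is $e^{-\ell_\tau(r',r')}$. For $k<\tau$, apply this argument to the reversed series. Only stationarity and independence of the regimes are used.

(c) Let $k_1=\max J_0$ and $k_2=k_1+r$. Define the density

$$p^*=p_1(X_{1:k_2})\,p_2(X_{k_2+1:T}\mid X_{k_1+1:k_2}),$$

with the first factor conditional on the past if it is revealed. This density does not depend on $\tau$. The data have density $\bar p=|J_0|^{-1}\sum_{k\in J_0}p_k$, so

$$P(\bar p<e^{-x/3}p^*)\le e^{-x/3}.$$

Moreover, $p^*/p_\tau=U_{k_2-\tau}\Omega$, where

$$\Omega=\frac{p_2(X_{k_2+1:T}\mid X_{k_1+1:k_2})}{p_2(X_{k_2+1:T}\mid X_{\tau+1:k_2})}.$$

Since $k_2-\tau\le4r$, the martingale property gives $P(U^\infty_{4r}>e^{x/3}U_{k_2-\tau})\le e^{-x/3}$.

It remains to show that $E|\log\Omega|\le C$. As $E\Omega=1$, it suffices to bound $-E\log\Omega$. Let $H_l$ be the conditional entropy of a second-regime observation given its $l$ predecessors. This sequence is nonincreasing and at least $EV(\epsilon)$. By stationarity and the chain rule,

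$$-E_\tau\log\Omega=\sum_{i=0}^{k_1-\tau-1}(H_{r+i}-H_{T-k_1+i})\le2r\{H_r-EV(\epsilon)\}.$$

Truncate $1/\psi$ and $1/\theta$ at degree $\lfloor r/2\rfloor$, and use their product as a prediction filter. Its residual is $\epsilon'_t+\nu$, with $\nu$ independent of $\epsilon'_t$. The bounds $Z_{ll}\le C/l$ and (B.1) give $E\nu^2\le C/r$. Entropy is at most cross-entropy, so (C.2) yields

$$H_r\le EV(\epsilon'_t+\nu)\le EV(\epsilon)+C/r.$$

Hence $E|\log\Omega|\le C$ and $P(\Omega<e^{-x/3})\le C/x$. Combining the three probability bounds proves (c). ∎
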